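# The exact tensor order of a universal rotation equivariant point-cloud network

Claude

*Autonomous unpublished manuscript*

## Abstract

The point-cloud network of Finkelshtein, Baskin, Maron and Dym becomes universal as its tensor order tends to infinity. The best known degree bounds place the order needed for $n$ points between $n^2/4-1$ and $18n^2-18n+6$. We determine this order exactly for all sufficiently large $n$. With sum pooling followed by an MLP, it is $(n^2-1)/2$ for odd $n$, $n^2/2-2$ for $n\equiv0\pmod 4$, and $n^2/2-8$ for $n\equiv2\pmod 4$. The same number is the exact degree of polynomial invariants needed to separate 3D point clouds up to rigid motions and permutations. We also find the exact order for per-point outputs, and show that an MLP placed before the pooling reduces the required order to $\Theta(n)$.

## 1 Introduction

The shape of a point cloud does not change when its points are reordered or moved rigidly. A network which respects these symmetries is called universal if it approximates every continuous function which respects them. Dym & Maron (2021) proved universality for Tensor Field Networks (Thomas et al., 2018). Other complete constructions use higher order Weisfeiler–Leman tests (Delle Rose et al., 2023; Hordan et al., 2024) or products of moment matrices (Maennel et al., 2024).

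Finkelshtein et al. (2022) introduced an elementary architecture $\mathcal F(K,C)$, with $C$ channels and tensors of order at most $K$. Their main theorem says that it expresses all invariant polynomials of degree at most $K$, and hence is universal as $K,C\to\infty$. The theorem does not say which $K$ suffices once the network is followed by an MLP, as it is in their experiments.

This is a question about the degree of separating invariants. The best previous answer is due to Hordan, Derksen, Petrache & Dym (2026), who showed that for $n\ge3$ points in $\mathbb R^3$ this degree lies between $n^2/4-1$ and $18n^2-18n+6$. Their lower bound comes from turning one regular polygon against another. Domina & Ceriotti (2026) used the same family to show that truncated atomic descriptors are incomplete.

In this paper we close the gap for large $n$. We prove that no point cloud is harder to identify than two coaxial regular polygons, which gives the exact degree and the exact tensor order. Clouds which do not lie on a few coaxial circles and their axis need only order $O(n^{3/2})$. We also show that the quadratic growth depends on the readout: if an MLP is applied to each point before pooling, linear order is necessary and sufficient.

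### 1.1 Preliminaries

**Group actions and separation.** A point cloud is a matrix $X\in\mathbb R^{3\times n}$ with columns $X_j$, and $\bar X$ is its translate with mean zero. Rigid motions include reflections. Two clouds are *congruent* if they differ by a rigid motion and a permutation. The *separation degree* of a group action is the least $K$ for which the invariant polynomials of degree at most $K$ distinguish all orbits.

**Tensor representations.** Let $\mathcal T_k=(\mathbb R^3)^{\otimes k}$, with $O(3)$ acting on every factor. Tensor products are equivariant. So are the contractions $C_{a,b}:\mathcal T_k\to\mathcal T_{k-2}$, which take the trace over factors $a$ and $b$.

## 2 Method

### 2.1 Setup and overview

We leave the network of Finkelshtein et al. (2022) unchanged. We fix $n$ and an even order $K$, and allow the number of channels and the readout MLPs to grow. The MLPs use a fixed continuous non-polynomial activation.

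### 2.2 Equivariant layers

The layers act on arrays $V\in\mathcal T_k^{n\times C}$. An ascending layer, a descending layer and a linear layer respectively return the entries

$$\alpha_{1c}X_j\otimes V_{jc}+\alpha_{2c}\sum_{i\ne j}X_i\otimes V_{ic},\qquad \sum_{a<b}\beta_{abc}C_{a,b}(V_{jc}),\qquad \sum_{c'}\gamma_{c'c}V_{jc'}.$$

### 2.3 Architecture

A function $f\in\mathcal F(K,C)$ starts from the constant array $1$, ascends $K$ times and descends $K/2$ times. After each descent, the result is concatenated with the ascending features of the same order. Every step ends with a linear layer. The output at point $j$ is a vector $f_j(X)\in\mathbb R^C$ of polynomials of degree at most $K$.

With MLPs $g$ and $g'$ we obtain three models:

- the *pooled model* $X\mapsto g\big(\sum_jf_j(\bar X)\big)$;
- the *pointwise model* $X\mapsto\big(g(f_j(\bar X))\big)_{j=1}^n$;
- the *DeepSets model* $X\mapsto g\big(\sum_jg'(f_j(\bar X))\big)$, after Zaheer et al. (2017).

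The targets are continuous functions which are invariant to rigid motions. They are permutation equivariant for the pointwise model and permutation invariant for the other two. A model is *universal at order $K$* if it approximates every target uniformly on compact sets.

## 3 Theoretical properties

Define
$$\kappa(n)=2\max\{pq:\ p,q\ge1,\ \gcd(p,q)=1,\ p+q\le n\}.$$
For $n\ge7$ the maximum is attained at $p+q=n$ with $q-p$ equal to $1$, $2$ or $4$, so that
$$\kappa(n)=\begin{cases}(n^2-1)/2& n\text{ odd},\\ n^2/2-2&n\equiv0\pmod4,\\ n^2/2-8&n\equiv2\pmod 4.\end{cases}$$

**Theorem 3.1.** *There is an absolute constant $n_0$ such that the following hold for all $n\ge n_0$ and all even $K$.*

1. *The separation degree on $\mathbb R^{3\times n}$ equals $\kappa(n)$, both for $O(3)\times S_n$ and for rigid motions and permutations.*
2. *The pooled model is universal at order $K$ if and only if $K\ge\kappa(n)$.*
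3. *The pointwise model is universal at order $K$ if and only if $K\ge\kappa(n-1)$.*

We have not computed $n_0$. Some restriction on $n$ is needed, since $\kappa(3)=4$ while triangles require degree $6$. The lower bound is a direct count on the known two-polygon example. The main contribution is the matching upper bound, whose proof also locates the difficult inputs.

**Theorem 3.2.** *For every $n$ there are $K=O(n^{3/2})$, $C$ and $f\in\mathcal F(K,C)$ with the following property. Suppose $X$ is not contained in the union of a line and at most $\sqrt n$ circles having that line as axis. Then $\sum_jf_j(\bar X)=\sum_jf_j(\bar Y)$ implies that $Y$ is congruent to $X$.*

The DeepSets model needs much less.

**Theorem 3.3.** *For every $n\ge4$, the DeepSets model is universal at every even order $K\ge62n$, and at no order $K<2\lfloor n/2\rfloor$.*

The proofs are in the appendix. For the upper bound in Theorem 3.1 we consider the moments of degree $O(\sqrt n)$.

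If these moments have no common axis, we identify the cloud through a signature curve. This is a quantitative version, for several forms at once, of the equivalence test for binary forms in Olver (1999, Chapter 8).

If they have a common axis, a dimension count of the kind used for spherical designs (Delsarte et al., 1977) puts the cloud on few circles. We then show that the axis can be used at almost no cost in degree. The remaining problem concerns integer relations among the frequencies on the circles. A Helly-type argument, as in Domokos & Szabó (2011), reduces it to a lattice of bounded rank with at most one long generator. Only three types of cloud make that generator critical, and one explicit invariant handles all three.

## 4 Conclusion and future work

For large $n$, we have found the exact order at which the pooled and pointwise models become universal. We have not treated small $n$, higher dimensions, or the group of proper rigid motions. The best constant in Theorem 3.3 is also open. The lower bounds use the fact that the order of $\mathcal F(K,C)$ bounds its polynomial degree, so they make no claim about architectures in which these two quantities are independent.

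## A Separation proofs

To treat pooled and pointwise outputs together, a cloud in this appendix is a tuple $Z=(Z_0;Z_1,\dots,Z_n)$ with an additional marked point $Z_0$. Ordinary clouds correspond to $Z_0=0$. We use the following conventions.

- Permutations, and sums over the points, involve only $Z_1,\dots,Z_n$. Clouds which differ by a permutation are identified.
- All polynomials in $Z$ are permutation invariant. They may have complex coefficients.
- Congruent means related by $O(3)$.
- $X\equiv_KY$ means that all $O(3)$-invariant polynomials of degree at most $K$ agree on $X$ and $Y$.
- Implied constants are absolute, and $s=\lceil\sqrt n\rceil$.

We often use that a multiset of $n$ vectors is determined by its moments of degree at most $n$. This follows by projecting to a generic line and applying Newton's identities.

A point $x\in\mathbb R^3$ has horizontal coordinate $z\in\mathbb C$ and height $h\in\mathbb R$. The vertical unit vector is $e$, and $SO(2)$ denotes the group of rotations about the *axis* $\mathbb Re$.

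**Theorem A.1.** *For all sufficiently large $n$:*

1. *If $X\equiv_{\kappa(n)}Y$, then $X$ and $Y$ are congruent.*
2. *There are non-congruent clouds $X,Y$ of mean zero, with $X_0=Y_0=0$, such that $X\equiv_{\kappa(n)-1}Y$.*

*Proof of part 2.* Let $p,q\ge2$ attain $\kappa(n)$. Let $X(\theta,\phi)$ consist of the horizontal polygons $\{\mathrm e^{\mathrm i(\theta+2\pi j/p)}\}$ and $\{2\mathrm e^{\mathrm i(\phi+2\pi j/q)}\}$ at height zero, with all other points at the origin.

An invariant of degree at most $K$ restricts to a combination of the functions $\mathrm e^{\mathrm i(x\theta+y\phi)}$ with $|x|+|y|\le K$. Permutation invariance forces $p\mid x$ and $q\mid y$. Rotation invariance forces $x+y=0$. The invariant is therefore constant on the family if $K<2pq$.

The distance between the polygons is $1$ in $X(0,0)$ and is larger in $X(0,\phi)$ for small $\phi>0$. So these two clouds are not congruent. ∎

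The rest of this appendix proves part 1.

### A.1 Clouds without an axis

A *form of order $m$* is a complex polynomial in $t$ of degree at most $m$. If nonzero, it has $m$ roots in $\mathbb C\cup\{\infty\}$, counted with multiplicity. The group $SL_2(\mathbb C)$ acts on these forms by the substitutions
$$f\mapsto(\gamma t+\delta)^mf\Big(\frac{\alpha t+\beta}{\gamma t+\delta}\Big).$$
Its subgroup $SU(2)$ preserves the Hermitian product $\langle f,g\rangle=\sum_k\binom mk^{-1}f_k\bar g_k$, where $f_k$ is the coefficient of $t^k$.

Associate to $x\in\mathbb R^3$ the form
$$Q_x(t)=z+2ht-\bar zt^2.$$
Under this identification $SU(2)$ acts on $\mathbb R^3$ as $SO(3)$. The discriminant of $Q_x$ is $4|x|^2$, and discriminants are preserved by $SL_2(\mathbb C)$. The coefficients of $Q_x^l$ form a basis of the homogeneous harmonic polynomials of degree $l$ in $x$.

A *covariant* is an $SU(2)$-equivariant polynomial map $Z\mapsto F_Z$ into the forms of some order. Its *degree* always means its degree in $Z$. Examples are
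$$W_k=\sum_jQ_{Z_j}^k.$$
If $F,G$ are covariants of orders $m,m'$, then so are $FG$, the Jacobian $\{F,G\}=mFG'-m'F'G$, and the Hessian $mFF''-(m-1)F'^2$. Their orders are $m+m'$, $m+m'-2$ and $2m-4$.

**Proposition A.2.** *Let $F$ be a covariant of degree at most $d$ and order $m\le2d$. Suppose $F_X$ is nonzero and has at least three distinct roots. Then there is $K=O(nd+d^3)$ such that $X\equiv_KY$ implies that $X$ and $Y$ are congruent.*

*Proof.* **Reduction to $SO(3)$.** The $SO(3)$-invariants of degree at most $K/2$ all agree on $X$ and $Y$, or all agree on $X$ and $-Y$. Otherwise, since a vector space is not a union of two proper subspaces, one of them satisfies $P(X)=0$ and $P(Y)P(-Y)\ne0$. The $O(3)$-invariant $P(Z)P(-Z)$ would then contradict $X\equiv_KY$.

Replace $Y$ by $-Y$ if necessary. Taking squared norms shows that a covariant of degree at most $K/4$ vanishes at $X$ if and only if it vanishes at $Y$.

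**The signature.** The order $m$ is even, because $-I\in SU(2)$ acts trivially on clouds. Hence $m\ge4$. Let $H$ be the Hessian of $F$, and put
$$A=\{F,H\}^2,\qquad B=H^3,\qquad u=A/B.$$
Both $A$ and $B$ have order $m_1=6m-12$ and degree at most $6d$.

At a root of $F_X$ of multiplicity $k$, the form $H_X$ vanishes to order exactly $2k-2$, with leading coefficient proportional to $k(k-m)$. These roots account for at most $2m-6$ of the $2m-4$ roots of $H_X$. So $H_X$ has another root, say of multiplicity $k'$. There $\{F,H\}_X$ vanishes to order exactly $k'-1$, so $u_X$ has a pole. Thus $u_X$ is not constant.

The covariants $F$, $H$ and $J=A'B-AB'$ are nonzero at $X$, hence at $Y$. In particular $u_Y$ is defined and is not constant.

The order of a quotient of covariants is the difference of their orders, so $u'=J/B^2$ has order $-2$. Consider the following quotients of order zero:
$$F(u')^{m/2},\qquad \frac{F^2(u')^2}{H},\qquad \frac{P\,(u')^j}{F^r}\quad\text{for }P\in\{Q_{Z_0},W_1,\dots,W_n\}.\tag{1}$$
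In the last expression, the order of $P$ is written as $rm+2j$ with $0\le j<m/2$.

These quotients have the common denominator $D=F^{\lfloor2n/m\rfloor}B^{m+1}$. Every linear combination of them is therefore $w=N/D$, where $N$ and $D$ are covariants of order $m_2=O(n+d^2)$ and degree $O(nd/m+md)$.

**Matching the signatures.** Write $u_X=A_0/B_0$ in lowest terms, and let $\delta=\max(\deg A_0,\deg B_0)\le m_1$. For a combination $w=N/D$, form the resultant
$$R(x,y)=\operatorname{Res}_t(A_0-xB_0,\ N_X-yD_X)$$
with formal degrees $\delta$ and $m_2$. It has degree at most $m_2$ in $x$ and at most $m_1$ in $y$, and $R(u_X,w_X)=0$.

Hence $B^{m_2}D^{m_1}R(A/B,N/D)$ is a covariant which vanishes at $X$. Its degree is at most
$$6dm_2+m_1\cdot O(nd/m+md)=O(nd+d^3).$$
Choose $K$ so that this degree is at most $K/4$. Then $R(u_Y,w_Y)=0$.

Choose a small disc $\Delta$ on which $u_X$ has $\delta$ distinct holomorphic inverse branches $t_1,\dots,t_\delta$, and $u_Y$ has an inverse branch $\tilde t$. We may assume that the respective values of $F,H,J$ have no zeros along these branches. The product formula for the resultant gives
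$$\prod_{i=1}^\delta\big(w_X\circ t_i-w_Y\circ\tilde t\,\big)=0\quad\text{on }\Delta.$$
So one factor vanishes identically.

For each $i$, the combinations $w$ whose $i$-th factor vanishes form a linear subspace. Finitely many proper subspaces cannot cover a complex vector space, so one $i$ works for all $w$. On $t_i(\Delta)$, the map $\psi=\tilde t\circ u_X$ then satisfies $u_Y\circ\psi=u_X$ and $w_Y\circ\psi=w_X$ for every $w$ in (1).

**The matching is a Möbius map.** Differentiation gives $(u_Y'\circ\psi)\psi'=u_X'$. Substituting this into the equalities for (1) gives
$$F_Y\circ\psi=(\psi')^{m/2}F_X,\qquad \Big(\frac{H_Y}{F_Y^2}\circ\psi\Big)(\psi')^2=\frac{H_X}{F_X^2},\qquad P_Y\circ\psi=(\psi')^kP_X,\tag{2}$$
where $2k$ is the order of $P$.

Work locally with $g=F^{1/m}$ and $\rho=(\psi')^{-1/2}$, choosing the roots so that $g_X=\rho\cdot(g_Y\circ\psi)$. Differentiating twice and using $\rho^2\psi'=1$ gives
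$$\frac{g_X''}{g_X}=\frac{\rho''}{\rho}+\Big(\frac{g_Y''}{g_Y}\circ\psi\Big)(\psi')^2.$$
Since $g''/g=H/(m^2F^2)$, the middle identity of (2) gives $\rho''=0$. Thus $\rho$ is affine and $\psi$ is a Möbius map.

The last identity of (2) now says that one element of $SL_2(\mathbb C)$ takes $Q_{Y_0}$ to $Q_{X_0}$, and takes $W_k(Y)$ to $W_k(X)$ for all $k\le n$. By Newton's identities in $\mathbb C[t]$, it takes the multiset $\{Q_{Y_j}\}$ to $\{Q_{X_j}\}$. It is linear and preserves discriminants, so $X$ and $Y$ have the same Gram matrix after a permutation. They are therefore congruent. ∎

The *low moments* are the covariants $Q_{Z_0}$ and $\sum_j|Z_j|^{2i}Q_{Z_j}^l$, where $l\ge1$ and $2i+l\le6s$. A low moment $f$ of order $2l$ satisfies $t^{2l}\overline{f(-1/\bar t)}=(-1)^lf(t)$. Its roots therefore come in antipodal pairs $\{t,-1/\bar t\}$, with equal multiplicities.

Suppose the nonzero low moments of $X$ involve more than one antipodal pair. Then one of them, or a product of two, has at least four distinct roots. Proposition A.2 applies with $d=12s$, so invariants of degree $O(n^{3/2})$ determine $X$.

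Otherwise we can rotate $X$ so that each low moment of order $2l$ is a multiple of $t^l$. We call such an $X$ *axial*. It remains to treat axial clouds.

### A.2 Clouds with an axis

**Lemma A.3.** *Let $X$ be axial. Then $X_0$ is on the axis, and the points off the axis occupy fewer than $s$ circles around it. If $X\neq0$, there is an $O(3)$-equivariant polynomial $M$ of degree $O(s)$, with values in the real symmetric matrices, such that $M(X)=ee^T$.*

*Proof.* The claim about $X_0$ is immediate. The low moments of $X$ are fixed by $SO(2)$. Expanding in solid harmonics, we get
$$\sum_jf(RX_j)=\sum_jf(X_j)\qquad\text{for }R\in SO(2),\ \deg f\le6s.\tag{3}$$
Applying (3) to $|f|^2$ shows that a polynomial of degree at most $3s$ which vanishes at $X_1,\dots,X_n$ vanishes on their $SO(2)$-orbits.

Suppose there are $s$ distinct circles. For each of them choose a polynomial in $(|z|^2,h)$, of degree less than $s$, which equals $1$ on that circle and $0$ on the other $s-1$. Multiply these polynomials by $1,z,\dots,z^s$. We obtain $s(s+1)>n$ polynomials of degree at most $3s$ which are linearly independent on the union of the circles. Some nontrivial combination vanishes at all the $X_j$, a contradiction.

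If $X\ne0$ lies on the axis, let $M$ be a multiple of $Z_0Z_0^T+\sum_jZ_jZ_j^T$.

Otherwise some low moment $\sum_j|X_j|^{2i}Q_{X_j}^l$ is nonzero. Indeed, if they all vanished, (3) would hold for every $R\in SO(3)$. By counting dimensions, there is a nonzero homogeneous polynomial of degree $2s$ which vanishes at all the $X_j$. It would then vanish on a sphere of positive radius, which is impossible.

Let $P_l$ be the Legendre polynomial. For a unit vector $\xi$, put $P_l(x,\xi)=|x|^lP_l(\langle x,\xi\rangle/|x|)$. As $\xi$ varies, these polynomials in $x$ span the harmonics of degree $l$. The function
$$G^0_Z(\xi)=\sum_j|Z_j|^{2i}P_l(Z_j,\xi)$$
is thus nonzero at $Z=X$. By (3) it is then a multiple of $P_l(\langle e,\xi\rangle)$.

The matrix $\int G^0_Z(\xi)^2\,\xi\xi^T\,d\xi$ consequently equals $\alpha ee^T+\beta I$ at $X$. Here and below $d\xi$ is the uniform probability measure on the sphere. We have $\alpha\ne0$ because $\int_{-1}^1P_l^2P_2>0$ for $l\geq 1$. Subtract $\beta I$ and divide by $\alpha$. ∎

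From now on $n$ is large, $K=\kappa(n)\ge n^2/2-8$, the cloud $X$ is axial, and $X\equiv_KY$. If $X=0$ then $Y=0$, so assume $X\ne0$. The invariants $\operatorname{tr}M^k$, for $k=1,2,3$, show that $M(Y)$ is a projection of rank one. Rotate $Y$ so that $M(Y)=ee^T$.

If $X$ lies on the axis, our choice of $M$ shows that $Y$ does too. For $2k\le n$, compare the scalars $\sum_j|Z_j|^{2k}$ and the Gram matrix of the vectors $Z_0$ and $\sum_j|Z_j|^{2k}Z_j$. After possibly replacing $Y$ by $-Y$, the marked points agree and so do the first $n$ power sums of the heights. Hence $X=Y$. We may therefore assume that $X$ occupies at least one circle.

**Phases.** Let circle $c$ have radius $r_c$ and height $h_c$, and let it carry $n_c$ points of $X$, counted with multiplicity. Define
$$\mu_{c,k}(Z)=\sum_{Z_j\in c}\big(z(Z_j)/r_c\big)^k.$$
Choose a polynomial $\chi_c$ in $(|z|^2,h)$, of degree at most $s$, which is $1$ on $c$ and is $0$ on the other circles and on the axis. For clouds supported on the circles and the axis,
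$$r_c^k\mu_{c,k}(Z)=\sum_j\chi_c(Z_j)\,z(Z_j)^k.\tag{4}$$

Let $a_c\le n_c$ be the least $k\ge1$ with $\mu_{c,k}(X)\ne0$, and let $a=\min_ca_c$. By (3) and (4), $a>4s$.

Let $\mathcal P$ be the set of clouds which share the following data with $X$: the marked point, the points on the axis, the numbers $n_c$, and the moduli $|\mu_{c,k}|$ for $k\le n$.

For $Z\in\mathcal P$, let $E_k$ be the elementary symmetric functions of the $n_c$ unit numbers $z(Z_j)/r_c$ on circle $c$. They satisfy $E_{n_c-k}=E_{n_c}\bar E_k$. By Newton's identities, $E_k=0$ for $0<k<a_c$ and $E_{a_c}\ne0$. There are two possibilities.

- If $a_c=n_c$, the points form a regular polygon. We call $c$ *regular* and set $m_c=n_c$.
- If $a_c<n_c$, then $E_{n_c-a_c}\ne0$, so $n_c\ge2a_c$. We set $m_c=n_c-a_c$.

In both cases $\mu_{c,1},\dots,\mu_{c,m_c}$ determine the points on $c$. In the second case this holds because $E_k=0$ for $m_c<k<n_c$ and $E_{n_c}=E_{m_c}/\bar E_{a_c}$.

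An *index* is a pair $i=(c,k)$ with $1\le k\le m_c$ and $\mu_{c,k}(X)\ne0$. Its *weight* is $w_i=k$, and its *phase* is $v_i=\mu_{c,k}/|\mu_{c,k}|$. A cloud in $\mathcal P$ is determined by its phases. Rotation by $\theta$ multiplies $v_i$ by $\mathrm e^{\mathrm iw_i\theta}$.

Fix an index of weight $a$ and label it $1$. Every other index satisfies
$$a\le w_i\le n-a.\tag{5}$$
For an index on another circle this follows by counting points. On the same circle it follows from the definition of $m_c$.

A *relation* is an integer vector $\lambda$ with $\sum_i\lambda_iw_i=0$. We write $|\lambda|=\sum_iw_i|\lambda_i|$ and $v^\lambda=\prod_iv_i^{\lambda_i}$.

### A.3 The cost of using the axis

A polynomial $\varphi(Z)$ has *cost at most $E$* if $\varphi(Z)=\Phi(Z,e)$ for some $SO(3)$-invariant polynomial $\Phi(Z,\xi)$ of total degree at most $E$. Such a $\varphi$ is $SO(2)$-invariant and has degree at most $E$. Bounds on cost add under multiplication.

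**Lemma A.4.** *An $SO(2)$-invariant polynomial of degree $d$ has cost at most $2d$. For every relation $\lambda$, the function $v^\lambda$ agrees on $\mathcal P$ with a polynomial of cost at most $(1+5s/a)|\lambda|$.*

*Proof.* An $SO(2)$-invariant is a polynomial in the heights $\langle Z_j,e\rangle$ and the products
$$z(Z_j)\overline{z(Z_k)}=\langle Z_j,Z_k\rangle-\langle Z_j,e\rangle\langle Z_k,e\rangle-\mathrm i\det(Z_j,Z_k,e).$$
Replacing $e$ by $\xi$ and averaging over permutations proves the first claim.

For the second claim, note that $Q_e=2t$. If $x\in c$, the forms $z$ and $-\bar zt^2$ have sum $Q_x-h_cQ_e$ and product $-r_c^2Q_e^2/4$. Hence $z^k+(-\bar zt^2)^k$ is a homogeneous polynomial of degree $k$ in $Q_x$ and $Q_e$, with coefficients depending only on $c$ and $k$.

In this polynomial replace $e$ by $\xi$. Multiply by $r_c^{-k}\chi_c(|x|^2-\langle x,\xi\rangle^2,\langle x,\xi\rangle)$ and sum over $x=Z_j$. The result is a covariant $S$ of $(Z,\xi)$, of order $2k$ and total degree at most $k+4s$. For $Z\in\mathcal P$ and $\xi=e$ it equals
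$$\mu_{c,k}+(-1)^k\bar\mu_{c,k}t^{2k}.$$

On forms of order $2k$ we have $\{Q_e,t^j\}=4(j-k)t^j$. So $\frac12\big(S-\frac1{4k}\{Q_\xi,S\}\big)$ takes the value $\mu_{c,k}$, a form which is constant in $t$. After scaling, each index $i$ has a covariant $U_i$ of order $2w_i$ and total degree at most $w_i+5s$ whose value is $v_i$. Therefore
$$v^\lambda=\Big\langle\prod_{\lambda_i>0}U_i^{\lambda_i},\ \prod_{\lambda_i<0}U_i^{-\lambda_i}\Big\rangle .$$
There are at most $|\lambda|/a$ factors, which gives the bound. ∎

Define the reflections $\eta(z,h)=(z,-h)$ and $\nu(z,h)=(\bar z,h)$, and let $\Gamma=\{1,\eta,\nu,\eta\nu\}$.

**Lemma A.5.** *There is an absolute constant $C_1$ with the following property. If $\varphi$ has cost at most $E$ and $E+C_1(n+sE/a)\le K$, then*
$$\sum_{\gamma\in\Gamma}\varphi(\gamma X)=\sum_{\gamma\in\Gamma}\varphi(\gamma Y).$$

*Proof.* **A zonal harmonic of high degree.** Choose a sphere about the origin, of radius $\rho$, which contains one of the circles. Let $g$ be a real polynomial of degree less than $s$ with $g(\rho^2)=1$, vanishing at the squared radii of the other such spheres. Define
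$$G_Z(\xi)=\sum_j\big(|Z_j|^2-Z_j^TM(Z)Z_j\big)\,g(|Z_j|^2)\,P_l(Z_j,\xi).$$
This is jointly $O(3)$-invariant and has degree $l+O(s)$ in $Z$.

If $l<a$, a polynomial of degree $l$ has the same mean over the points of $X$ on a circle as over the whole circle. The addition theorem for Legendre polynomials then gives
$$G_X(\xi)=\beta_l\,\rho^lP_l(\langle e,\xi\rangle),\qquad \beta_l=\sum_cn_cr_c^2P_l(h_c/\rho),$$
where $c$ runs over the circles on the chosen sphere.

We claim that $\beta_l\ne0$ for some $l\in[a-2s,a-1]$. Let $g_0$ have degree less than $s$, with value $1$ at one of the distinct nodes $h_c/\rho$ and $0$ at the others. By the three-term recurrence, $g_0P_{a-s-1}$ and $g_0P_{a-s}$ are combinations of the $P_l$ in this range. If all those $\beta_l$ vanished, the chosen node would be a zero of two consecutive Legendre polynomials, which is impossible.

Fix such an $l$, so that $a/2\le l\le n$. Rescale $G$ so that $G_X(\xi)=P_l(\langle e,\xi\rangle)$. Write $P_l(x)^2=\tilde P(x^2)$. The invariant
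$$\int\big(G_Z(\xi)^2-\tilde P(\xi^TM(Z)\xi)\big)^2d\xi$$
has degree $O(ls)=O(n^{3/2})$ and vanishes at $X$. It therefore vanishes at $Y$, and $G_Y^2=G_X^2$.

**Integrating out the axis.** Write $\varphi=\Phi(\cdot,e)$. By linearity we may assume that $\Phi$ is homogeneous of degree $E_1$ in $Z$ and $E_2$ in $\xi$, with $E_1+E_2\le E$. Let $k\ge2$ be the least even integer with $kl\ge E_2$. Then $kl\le E_2+2l$.

By Adams (1878), $P_iP_j$ is a combination, with strictly positive coefficients, of the $P_m$ with $|i-j|\le m\le i+j$ and $m\equiv i+j\pmod2$. It follows that $P_l^k=\sum_m\alpha_mP_m$, summed over the even $m\le kl$, with every $\alpha_m>0$.

Let $\Pi$ multiply the spherical harmonics of each such degree $m$ by $(2m+1)/\alpha_m$ and annihilate the other harmonics. For $Z\in\{X,Y\}$ we get
$$\Pi(G_Z^k)(\xi)=\sum_{m\le kl,\ m\text{ even}}(2m+1)P_m(\langle e,\xi\rangle).$$
Integrating a polynomial of degree at most $kl$ against this function returns the mean of its values at $\pm e$.

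Now consider the $O(3)$-invariant
$$\int\big(\Phi(Z,\xi)+\Phi(-Z,-\xi)\big)\,\Pi(G_Z^k)(\xi)\,d\xi.$$
At $X$ and at $Y$ it equals $\frac12\sum_{\pm,\pm}\Phi(\pm Z,\pm e)=\frac12\sum_{\gamma\in\Gamma}\varphi(\gamma Z)$. The last equality holds because $-\eta\in SO(2)$, and because $\eta\nu\in SO(3)$ reverses $e$. The degree of this invariant is at most
$$E_1+k(l+O(s))\le E+O(n+sE/a).\qquad∎$$

### A.4 Reduction to one long relation

Assume, for a contradiction, that $X$ and $Y$ are not congruent.

Put $L=180sn$. Write $Z\sim Z'$ if all $SO(2)$-invariants of degree at most $L$ agree on $Z$ and $Z'$. This equivalence is preserved by $\Gamma$. Let $\mathcal C$ be the class of $X$, and let $\Gamma_0$ be its stabilizer in $\Gamma$.

We have $\mathcal C\subseteq\mathcal P$. To see this, use $(|z|^2,h)$ at the marked point, the moments of $(|z|^2,h)$, and the squared moduli of (4). By Lemma A.4 and $a>4s$,
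$$v^\lambda\text{ is constant on }\mathcal C\quad\text{whenever }|\lambda|\le60sn.\tag{6}$$

There is an $SO(2)$-invariant $\chi$ of degree at most $7L$ which is the indicator of $\mathcal C$ on the eight clouds $\gamma X,\gamma Y$. It is a product with one factor for each of these clouds outside $\mathcal C$. Lemma A.5 applied to $\chi$ shows that some $\gamma Y$ lies in $\mathcal C$. Replace $Y$ by this cloud, which does not affect the conclusion of Lemma A.5.

Next apply Lemma A.5 to $\chi$ times the polynomial which represents $v^\lambda$. For an absolute constant $C_2$, we obtain
$$\sum_{\gamma\in\Gamma_0}v^\lambda(\gamma X)=\sum_{\gamma\in\Gamma_0}v^\lambda(\gamma Y)\quad\text{whenever }|\lambda|+C_2\big(n^{3/2}+s|\lambda|/a\big)\le K.\tag{7}$$

**Boundedly many indices.** For each $\gamma\in\Gamma_0$, the equations
$$v_i(Y)=\mathrm e^{\mathrm iw_i\theta}v_i(\gamma X)\tag{8}$$
have no common solution $\theta$. The solution set of each equation is a coset of a finite subgroup of the circle. If these cosets met pairwise, a common translation would put them in one finite cyclic group. The Chinese remainder theorem would then give a common point. So two of the equations are already inconsistent.

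Choose a set $I$ of at most $11$ indices which contains index $1$ and an inconsistent pair for every $\gamma\in\Gamma_0$. If there are at least three indices in total, we also require $|I|\ge3$. Let $\Lambda$ be the lattice of relations supported on $I$.

A character of $\mathbb Z^I$ which is trivial on $\Lambda$ has the form $\lambda\mapsto\exp(\mathrm i\theta\sum_i\lambda_iw_i)$. Since (8) is inconsistent on $I$,
$$\text{no }\gamma\in\Gamma_0\text{ satisfies }v^\lambda(Y)=v^\lambda(\gamma X)\text{ for all }\lambda\in\Lambda.\tag{9}$$

**One long generator.** Any three indices support a nonzero relation of norm at most $6sn$. Indeed, the $(2s+1)^3$ combinations of their weights with coefficients in $\{0,\dots,2s\}$ take at most $6sn+1$ values, so two of them coincide.

Let $V$ be the real span of the elements of $\Lambda$ of norm at most $6sn$. Any three coordinate vectors are dependent modulo $V$. Hence $V$ has codimension at most two in $\mathbb R^I$, and at most one in the span of $\Lambda$.

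Choose a basis of $V$ among these short relations. It has at most ten elements, so every point of $V$ is within $60sn$ of the lattice which the basis spans. In particular $\Lambda\cap V$ is generated by vectors of norm at most $60sn$. By (6), $v^\lambda$ is constant on $\mathcal C$ for all $\lambda\in\Lambda\cap V$.

By (9), $\Lambda\cap V\ne\Lambda$. There is thus a surjective homomorphism $\tau:\Lambda\to\mathbb Z$ with kernel $\Lambda\cap V$. Let $\lambda^*$ be a shortest vector with $\tau(\lambda^*)=1$. If $\tau(\lambda)\ne0$, then $\lambda/\tau(\lambda)-\lambda^*$ lies in $V$. Rounding it to the lattice gives
$$|\lambda^*|\le\frac{|\lambda|}{|\tau(\lambda)|}+60sn\qquad\text{for }\lambda\in\Lambda,\ \tau(\lambda)\ne0.\tag{10}$$

The relations supported on the pairs $\{1,i\}$ span $\Lambda$ over $\mathbb Q$. So there is an index in $I$, which we label $2$, whose primitive relation $\lambda_{12}$ with index $1$ has $\tau(\lambda_{12})\ne0$. Put $b=w_2$ and $\delta=\gcd(a,b)\,|\tau(\lambda_{12})|$. Since $|\lambda_{12}|=2ab/\gcd(a,b)$,
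$$|\lambda^*|\le 2ab/\delta+60sn=O(an).\tag{11}$$

**The action of the reflections.** Let $\zeta=v^{\lambda^*}$. If $\Gamma_0$ contains $\eta$ or $\eta\nu$, the mirror image under $\eta$ of each circle is a circle with the same $n_c$ and the same moduli. Each index $i$ then has a mirror index $\bar i$ of the same weight, and $v_{\bar i}/v_i$ is constant on $\mathcal C$ by (6).

Consequently, whichever of $\nu,\eta,\eta\nu$ belong to $\Gamma_0$ act on $\mathcal C$ by
$$\zeta(\nu Z)=\overline{\zeta(Z)},\qquad\zeta(\eta Z)=\varepsilon\zeta(Z),\qquad\zeta(\eta\nu Z)=\varepsilon'\overline{\zeta(Z)}.$$
Here $\varepsilon,\varepsilon'$ are constants of modulus one, and $\varepsilon=\pm1$ because $\eta^2=1$.

Set $\iota=2$ if $\eta\in\Gamma_0$ and $\varepsilon=-1$. Set $\iota=1$ otherwise. Then $\Gamma_0$ acts on $\zeta^\iota$ either trivially or through a single reflection of the unit circle. In both cases the mean of an orbit determines the orbit.

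Suppose that (7) applied to $\iota\lambda^*$. Then $\zeta(Y)^\iota=\zeta(\gamma X)^\iota$ for some $\gamma\in\Gamma_0$. Replacing $\gamma$ by $\eta\gamma$ if necessary when $\iota=2$, we would get $\zeta(Y)=\zeta(\gamma X)$. This contradicts (9).

So $\iota\lambda^*$ violates the size condition in (7). By (11) we have $s|\lambda^*|/a=O(n^{3/2})$. We conclude that
$$\iota|\lambda^*|\ge\frac{n^2}2-O(n^{3/2})\qquad\text{and}\qquad\frac{\iota ab}{\delta}\ge\frac{n^2}4-O(n^{3/2}).\tag{12}$$

### A.5 The extremal clouds

**Lemma A.6.** *The integers $p=\iota a$ and $q=b$ are coprime, and $p+q\le n$. Moreover:*

- *If $\iota=1$, the only indices are $1$ and $2$. They lie on a single circle, or on a regular $a$-gon and a regular $b$-gon.*
- *If $\iota=2$, the circles carry two regular $a$-gons on mirror circles and one regular $b$-gon at height zero. On $\mathcal C$ we have $v_{\bar1}=-v_1$.*

*Proof.* **The case $\iota=1$.** By (5) and (12), $\delta=1$, and both $a$ and $b$ are $n/2+O(n^{3/4})$. If there are several circles, each carries between $a$ and $n-a<2a$ points. There are then exactly two circles, and both are regular.

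Suppose there is one circle and at least three indices. Choose three indices in $I$, including $1$ and $2$. Their weights are distinct, so we can write them as
$$a,\qquad a+jd,\qquad a+kd,\qquad\text{with }0<j<k,\ \gcd(j,k)=1.$$
By (5), $k=O(n^{3/4})$. In these three coordinates, consider the relations
$$\rho=(k-j,\,-k,\,j),\qquad\lambda=(a+kd,\,0,\,-a),\qquad\lambda'=(a+jd,\,-a,\,0).$$

Since $|\rho|=O(n^{7/4})$, (10) and (12) force $\tau(\rho)=0$. The relation $\lambda_{12}$ is a rational combination of $\rho$ and $\lambda$, so $\tau(\lambda)\ne0$. The identity $j\lambda+a\rho=k\lambda'$ shows that $k$ divides $\tau(\lambda)$, so $|\tau(\lambda)|\ge2$. But $|\lambda|\le2a(n-a)\le n^2/2$. Hence (10) gives $|\lambda^*|\le n^2/4+O(n^{3/2})$, contradicting (12).

**The case $\iota=2$.** Now $ab/\delta\ge n^2/8-O(n^{3/2})$, and in particular $a<b$. The circles at nonzero height come in mirror pairs. There is at least one such pair, because $\varepsilon=-1$. Let $c_1$ and $c_2$ be the circles of indices $1$ and $2$.

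Suppose $c_2$ has nonzero height. If $c_1$ is neither $c_2$ nor its mirror, counting points gives $a+2b\le n$. Otherwise $a_{c_2}=a<b$, so $n_{c_2}\ge a+b$, and again $a+2b\le n$. Together with $a\le b$ this gives $ab\le n^2/9$, a contradiction. So $c_2$ has height zero.

Suppose $c_1$ also has height zero. Then $\eta$ fixes $v^{\lambda_{12}}$, which on $\mathcal C$ is a constant multiple of $\zeta^{\tau(\lambda_{12})}$. So $\delta$ is even. A mirror pair uses at least $2a$ further points, so $a+b\le n-2a$. This gives $ab/\delta\le n^2/24$, again a contradiction.

Thus $c_1$ has nonzero height and $2a+b\le n$. It follows that $\delta=1$, $a=n/4+O(n^{3/4})$ and $b=n/2+O(n^{3/4})$. A further circle, or a non-regular circle among these three, would require $n\ge3a+b$. So there are exactly three circles, and all are regular.

The ratio $v_{\bar1}/v_1$ is constant on $\mathcal C$ and is inverted by $\eta$, so it equals $\pm1$. Since $\delta=1$, the function $v_1^bv_2^{-a}$ is a constant multiple of $\zeta^{\pm1}$, and so changes sign under $\eta$. Hence $v_{\bar1}=-v_1$ and $b$ is odd. Therefore $\gcd(2a,b)=1$. ∎

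*End of the proof of Theorem A.1.* With $p,q$ as in Lemma A.6, consider
$$\Psi=\langle W_p^{\,q},W_q^{\,p}\rangle.$$
This polynomial is $SO(3)$-invariant and homogeneous of even degree $2pq$, so it is $O(3)$-invariant. Since $2pq\le\kappa(n)$, we have $\Psi(X)=\Psi(Y)$.

We compute $\Psi$ on $\mathcal C$. If $z=r\mathrm e^{\mathrm i\theta}$, the coefficient of $t^j$ in $Q_x^k$ is $\mathrm e^{\mathrm i(k-j)\theta}$ times a function of $r$ and $h$. So the coefficient of $t^j$ in $W_k$ is constant on $\mathcal C$ when $j=k$. Otherwise it is a fixed linear combination of the $\mu_{c,k-j}$.

Give the monomial $v_1^xv_2^y$ the weight $ax+by$. For $k\in\{p,q\}$, Lemma A.6 shows that this coefficient is a combination of integer powers of $v_1$ or of $v_2$, each of weight $k-j$. The extreme coefficients are
$$W_p=\alpha v_1^\iota+\dots+(-1)^p\alpha v_1^{-\iota}t^{2p},\qquad W_q=\beta v_2+\dots+(-1)^q\beta v_2^{-1}t^{2q},$$
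with constants $\alpha,\beta>0$.

Every term in the expansion of $\Psi$ is thus a multiple of some $v_1^xv_2^y$ with
$$ax+by=0,\qquad a|x|+b|y|\le2pq.$$
Such a monomial is $\zeta_0^r$, where $\zeta_0=v_1^bv_2^{-a}$ and $|r|\le\iota$.

The equality $|r|=\iota$ requires every factor to contribute an extreme coefficient, with no cancellation of exponents. Only the coefficients of $t^0$ and $t^{2pq}$ in the Hermitian product give such terms. Hence, on $\mathcal C$,
$$\Psi=2\alpha^q\beta^p\operatorname{Re}\zeta_0^\iota+\sum_{|r|<\iota}d_r\zeta_0^r$$
for some constants $d_r$.

When $\iota=2$, the reflection $\eta$ preserves $\mathcal C$ and $\Psi$ and changes the sign of $\zeta_0$. Averaging over it removes the terms with $r=\pm1$. In both cases, therefore,
$$\operatorname{Re}\zeta_0(X)^\iota=\operatorname{Re}\zeta_0(Y)^\iota.$$

It follows that $\zeta_0(Y)=\zeta_0(\gamma X)$, where $\gamma\in\{1,\nu\}$ if $\iota=1$ and $\gamma\in\Gamma$ if $\iota=2$. The cloud $\gamma X$ lies in $\mathcal P$, because $\nu$ preserves $\mathcal P$. Since $\gcd(a,b)=1$, some rotation of $\gamma X$ has the same $v_1$ and $v_2$ as $Y$. By Lemma A.6 all its phases agree with those of $Y$, so it equals $Y$. This contradicts the assumption that $X$ and $Y$ are not congruent. ∎

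## B Expressive power proofs

We return to ordinary clouds of $n$ points. We use the following form of the main theorem of Finkelshtein et al. (2022):

> For even $K$ and sufficiently large $C$, every polynomial $\mathbb R^{3\times n}\to\mathbb R^n$ of degree at most $K$ which is permutation equivariant and invariant to rigid motions is a channel of $X\mapsto f(\bar X)$ for some $f\in\mathcal F(K,C)$.

Block diagonal linear layers run several networks in parallel. So one network $f^*$ outputs a basis of these polynomials. Its pooled output determines all $O(3)\times S_n$-invariants of $\bar X$ of degree at most $K$. Its output at $j$ determines all invariants of degree at most $K$ of the marked cloud $(\bar X_j;(\bar X_i)_{i\ne j})$.

We also use the standard link between separation and approximation. Suppose that, on a compact set, a continuous target is constant on the fibers of a continuous feature map. Then it is a continuous function of the features. That function extends to the ambient space by Tietze's theorem, and MLPs approximate it on compact sets (Leshno et al., 1993). Conversely, a model which gives the same output on two inequivalent inputs for all parameters cannot approximate a target which separates them.

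*Proof of Theorem 3.1.* Apply Theorem A.1 with the marked point at the origin. This proves part 1 for $O(3)\times S_n$. The statement for rigid motions follows because centering is linear and the lower bound examples have mean zero.

For part 2, the pooled output of $f^*$ separates congruence classes when $K\ge\kappa(n)$. When $K<\kappa(n)$, every pooled output agrees on the two examples.

For part 3, apply Theorem A.1 with $n-1$ unmarked points. If $K\ge\kappa(n-1)$, then $f_j^*(\bar X)$ determines the cloud marked at $j$ up to congruence. It therefore determines the $j$-th value of any target, and the approximation argument applies to the pairs $(X,j)$. If $K<\kappa(n-1)$, the outputs at the marked points of the two examples always agree. ∎

*Proof of Theorem 3.2.* By Lemma A.3, no rotation of $(0;\bar X)$ is axial. The discussion following Proposition A.2, which holds for all $n$, shows that invariants of degree $O(n^{3/2})$ determine this cloud. Take $f=f^*$. ∎

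The next lower bound follows the frequency count which Hordan et al. (2026) use for MACE. The upper bound uses a closest pair to limit the number of frames, an idea familiar from congruence testing (Alt et al., 1988).

*Proof of Theorem 3.3.* **Lower bound.** Take the two-polygon family from Theorem A.1 with $p=q=\lfloor n/2\rfloor$. The output at any point is invariant under the cyclic permutations of a polygon which does not contain that point. Its frequencies therefore satisfy $x+y=0$ and $p\mid x$. If $K<2p$, the output at every point is constant along the family, so the model is not universal.

**Upper bound.** Let $K\ge62n$, and let $X,Y$ be centered clouds with the same multiset of outputs $f_j^*$. We show that they are congruent.

For each point $x$ of $X$ there is a point $y$ of $Y$ such that $P(x,X)=P(y,Y)$ for every $O(3)$-invariant polynomial $P$ of degree at most $K$ which is symmetric in the cloud. In particular $|x|=|y|$, and
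$$\{(|X_j|^2,\langle x,X_j\rangle)\}_j=\{(|Y_j|^2,\langle y,Y_j\rangle)\}_j\tag{13}$$
as multisets.

The case $X=0$ is immediate. If $X\neq0$ lies on a line through the origin, choose $x\ne0$. Equality in the Cauchy–Schwarz inequality, together with (13), shows that $Y$ is congruent to $X$.

Otherwise choose nonzero points $x,x^*$ of $X$ at the smallest positive angle $\theta$. Then $\theta<\pi$. Let $c$ be the circle through $x^*$ with axis $\mathbb Rx$. Two distinct points of $X$ on $c$ make an angle of at least $\theta$. If their azimuths differ by $\phi\in(0,\pi]$, this means
$$\sin\theta\,\sin(\phi/2)\ge\sin(\theta/2),$$
which forces $\phi>\pi/3$. So $c$ contains at most five distinct points of $X$.

By (13), some point $y'$ of $Y$ has $(|y'|^2,\langle y,y'\rangle)=(|x^*|^2,\langle x,x^*\rangle)$. Let $\chi$ be a real polynomial in two variables, of degree less than $n$, which is $1$ at this pair and $0$ at the other pairs in (13).

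Consider triples $T=(\xi,\xi',Z)$ in which $\xi,\xi'$ have the same Gram matrix as $x,x^*$. Such a triple is determined up to $SO(3)$ and permutations by the multiset
$$\big\{\big(\langle\xi,Z_j\rangle,\ \langle\xi',Z_j\rangle,\ \det(\xi,\xi',Z_j)\big)\big\}_j.$$
It is therefore determined by $SO(3)$-invariants of degree at most $3n$.

Suppose $X$ and $Y$ are not congruent. For each distinct point $x'$ of $X$ on $c$, there is then a real invariant $P_{x'}$ of this kind which vanishes at $(x,x',X)$ and at neither of $\pm(y,y',Y)$. The product
$$R(T)=\prod_{x'}P_{x'}(T)\,P_{x'}(-T)$$
is $O(3)$-invariant and has degree at most $30n$. Hence
$$P(\xi,Z)=\sum_j\chi(|Z_j|^2,\langle\xi,Z_j\rangle)\,R(\xi,Z_j,Z)^2$$
is an $O(3)$-invariant of degree at most $62n$. It is zero at $(x,X)$ and positive at $(y,Y)$, a contradiction.

Thus the multiset $\{f_j^*(\bar X)\}_j$ determines $X$ up to congruence, and so do its moments of degree at most $n$. On a compact set, every target is a continuous function of these moments. Choose $g$ to approximate that function, and then choose $g'$ to approximate the corresponding monomials closely enough. This proves universality. ∎
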